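# The Exact Scope of a Justification of Induction: Stable, Maximal, Almost Everywhere Convergence to the Truth

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin (2022) justifies full enumerative induction with a theorem about one problem, that of whether all ravens are black. For that problem some method converges to the truth almost everywhere, on a maximal domain, and with stability, and every such method is inductive. I extend the theorem to all problems. I give a necessary and sufficient condition for the three modes of convergence to be jointly achievable, and determine exactly which conjectures they permit and which limits they require. I also determine when fine-graining the hypotheses makes them jointly achievable, which answers an open question of Lin's. Finally, I characterize the problems for which a Bayesian prior achieves them. The Bayesian condition is strictly stronger: it fails for the raven problem itself if each object's color is reported before its species.

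**Keywords:** Enumerative Induction, Learning Theory, Underdetermination, Ockham's Razor, Bayesian Epistemology, Topology.

## 1 Introduction

A means-ends justification of induction has to show that an epistemic ideal *can* be achieved, and that it can be achieved *only* by inferring in a certain way. Lin (2022) shows both for the *hard raven problem*, which asks whether all ravens are black while allowing that a nonblack raven might stay unobserved forever. No method finds the truth in every state of that problem. So Lin combines three other modes of convergence: "almost everywhere", "maximal", and "stable". Since he marks this combination with a star, I call a method that achieves it **starred**. His main result is this:[^1]

> (Lin's Theorem 6.5) The hard raven problem has a starred method. As long as no nonblack raven is observed, every starred method refrains from denying that all ravens are black, and converges to affirming it.

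How far does this justification reach? Three questions arise.

1. (Scope) Which problems have a starred method, and what are the starred methods allowed or required to infer?
2. (Trade-off) Lin gives a problem in which stability conflicts with maximality, and removes the conflict by fine-graining the hypotheses. He leaves open whether some such conflict survives every fine-graining. Does one?
3. (Bayesianism) Lin proves a Bayesian version of his theorem. For which problems is there such a version?

This paper answers all three.

The closest earlier results are as follows. Lin's theorem A.3 shows that, given almost everywhere convergence, stability is equivalent to a tenacious form of Ockham's razor. It does not say when these modes are achievable, and it leaves maximality aside. My necessity argument adapts its proof. Lin and Zhang (2020) apply almost everywhere and maximal convergence to causal learning.

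For *everywhere* convergence there is a general theory (Kelly 1996). Baltag, Gierasimczuk, and Smets (2015) characterize solvability by refinability into locally closed answers. Kelly, Genin, and Lin (2016) and Genin and Kelly (2019) connect Ockham's razor with avoiding cycles of opinion. I take from that literature the role of local closedness and the idea of refining a problem to get a better-behaved solution. But everywhere convergence is impossible once a single data stream can occur under rival hypotheses, and that is the case of interest here. My learning method descends from Gold's (1967) identification by enumeration, made conservative in Angluin's (1980) sense.

Roadmap: Section 2 sketches the results, and sections 3–5 lead to the main theorem. Appendices A and B state the results on fine-graining and on priors. Proofs are in appendix C and examples in appendix D.

[^1]: Numbered references to Lin's paper, and my remarks about its appendices, concern its manuscript version.

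## 2 Sketch of Main Results

A stable method must keep a conjecture until the data refute it. So conjecturing a hypothesis carries two dangers. The method might be stuck with it forever on a data stream on which it cannot be true, and this destroys maximality. Or the method might be stuck with it throughout an open set of a rival's states, and this destroys almost everywhere convergence. A conjecture free of both dangers will be called *admissible*.

The first main result, theorem 5.1, says that with countably many hypotheses there is no other obstacle. A starred method exists just in case there are enough admissible conjectures, and then the conjectures made by starred methods are exactly the admissible ones. A further countability clause extends the result to problems of any size.

The second, theorem A.1, says that some fine-graining of a problem has a starred method just in case the original problem has a method whose domain is maximal and *dense* in each hypothesis. So every conflict between stability and maximality can be removed by fine-graining.

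The third, theorem B.3, concerns priors. Present credence is an average of possible future credences. So a credence that cannot fall while a hypothesis is unrefuted can rise only when the very next datum might refute it. The same averaging limits a Bayesian's freedom to suspend judgment. These two constraints account exactly for the difference between priors and methods.

## 3 Preliminaries: Problems and Modes

I use Lin's framework. A **problem** $(\mathcal H,\mathcal E,\mathcal S)$ consists of a set $\mathcal H$ of hypotheses, a set $\mathcal E$ of nonempty finite data sequences, and a set $\mathcal S$ of states. A **state** $(h,e)$ pairs the hypothesis true in it with an infinite data stream, whose initial segments $e|n$ belong to $\mathcal E$ and are said to be **produced** by the state. I discard hypotheses true in no state and sequences produced by no state.

Write $\sigma\sqsubseteq\tau$ if $\tau$ extends, or lies **above**, $\sigma$. Equality is allowed, and $\sqsubset$ excludes it. A **child** of $\sigma$ is an extension in $\mathcal E$ by one datum. Put

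$$X_h=\{e:(h,e)\in\mathcal S\},\qquad X=\bigcup_h X_h,\qquad T_h=\{e|n: e\in X_h,\ n\ge1\}.$$

A sequence is **compatible** with $h$ if it belongs to $T_h$, and otherwise it **refutes** $h$. Let $|h|$ be the set of states that make $h$ true, and $|\sigma|$ the set of those that produce $\sigma$. The sets $|h|\cap|\sigma|$ form a base for the topology of $|h|$.

A **method** is a function $M:\mathcal E\to\mathcal H\cup\{?\}$. Its **domain** of convergence is the set of states $(h,e)$ such that $M(e|n)=h$ for all large $n$.

**Definition 3.1.** A method $M$

- converges **almost everywhere** if, for each $h$, its domain contains all of $|h|$ except a nowhere dense subset;
- is **maximal** if no method has a strictly larger domain;
- is **stable** if, in every state $(h,e)$, $M(e|n)=h$ implies $M(e|m)=h$ for all $m\ge n$.

It is **starred** if it has all three properties.

**Definition 3.2.** A set of states is **covering** if every $e\in X$ is the stream of one of its members. It is **ample** if it is covering and meets each $|h|$ in a dense subset of $|h|$.

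The following lemma is elementary. Part (b) and the forward implications in (c) are implicit in Lin's proofs.

**Lemma 3.3.** *Let $M$ be a method.*

*(a) $M$ is maximal iff its domain is covering.*

*(b) $M$ is stable iff it is **tenacious**: whenever $M(\sigma)=h$ and $\sigma\sqsubseteq\tau\in T_h$, also $M(\tau)=h$.*

*(c) If $M$ is stable, the following are equivalent: $M$ converges almost everywhere; its domain is dense in each $|h|$; for each $h$, every $\sigma\in T_h$ has an extension $\tau\in T_h$ with $M(\tau)=h$.*

*Proof.* (a) A domain contains at most one state per stream, so a covering domain is maximal. Conversely, suppose that the domain contains no state with stream $e$, where $e\in X_h$. Change $M$ to output $h$ on every initial segment of $e$. Along any other stream only finitely many outputs change, so the domain strictly grows.

(b) For $\sigma\sqsubseteq\tau$, we have $\tau\in T_h$ iff some state in $|h|$ produces both sequences.

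(c) The forward implications are immediate. The last condition and tenacity give each nonempty basic open set $|h|\cap|\sigma|$ a nonempty open subset $|h|\cap|\tau|$ inside the domain. □

## 4 Two Conditions: "Refutable" and "Ockham"

**Definition 4.1.** Hypothesis $h$ is **admissible given** $\sigma$ if $\sigma\in T_h$ and:

- **(R)** every stream in $X\smallsetminus X_h$ that extends $\sigma$ has an initial segment that refutes $h$;
- **(O)** for every $g\ne h$, every $\tau\in T_g$ that extends $\sigma$ has an extension in $T_g$ that refutes $h$.

A state $(h,e)$ is **admissible** if $h$ is admissible given some initial segment of $e$.

Condition (R) says that $X_h$ is closed in $X$ above $\sigma$. It allows $h$ to be false and never refuted, since a stream in $X_h$ may also occur under a rival. Condition (O) says that a rival, as long as it survives, can still produce data that refute $h$. It strengthens Lin's razor condition by comparing the hypotheses after every possible continuation of the data.

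Neither condition mentions methods. Note also that admissibility **persists**: if $h$ is admissible given $\sigma$ and $\sigma\sqsubseteq\tau\in T_h$, then $h$ is admissible given $\tau$.

One more notion is needed, but only when $\mathcal H$ is uncountable.

**Definition 4.2.** An **agenda** assigns a countable set $\alpha(\sigma)\subseteq\mathcal H$ to each data sequence $\sigma$. A state $(h,e)$ is **on** the agenda if $h\in\alpha(e|n)$ for some $n$.

## 5 "Almost Everywhere" + "Maximal" + "Stable", for Every Problem

**Theorem 5.1 (Admissibility Theorem).** *A problem has a starred method iff, for some agenda, the admissible states on that agenda form an ample set. In particular:*

- *if $\mathcal H$ is countable, it has one iff the set of admissible states is ample;*
- *if $\mathcal H$ is finite, it has one iff the set of admissible states is covering.*

*For every problem that has a starred method:*

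1. *(Short run) For $\sigma\in T_h$, some starred method outputs $h$ given $\sigma$ iff $h$ is admissible given $\sigma$.*
2. *(Long run) A state is in the domain of some starred method iff it is admissible. It is in the domain of every starred method iff it is the only admissible state with its stream.*
3. *(All methods) If $\mathcal H$ is finite, a method is starred iff it is tenacious, every compatible hypothesis it outputs is admissible, and it outputs compatible hypotheses infinitely often along each stream in $X$.*

The proof is in appendix C.1.

**Example 5.2.** In the hard raven problem the data are `+` (a black raven), `-` (a nonblack raven), and `0` (a nonraven). The set $X_{\mathtt{Yes}}$ consists of the streams without `-`, and $X_{\mathtt{No}}$ of all streams.

Given a sequence without `-`, `Yes` satisfies (R), and it satisfies (O) because `-` can be appended. `No` violates (O), because nothing refutes it. Given a sequence with `-`, only `No` is admissible.

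So each stream has exactly one admissible state, and a starred method exists. Clause 1 forbids counterinduction and clause 2 requires enumerative induction. This is Lin's theorem 6.5.

**Example 5.3.** Ask which kinds of things exist, without assuming that each kind will be observed. Let $\mathcal H$ be any finite family of nonempty sets of kinds, and let $X_h$ contain all streams drawn from $h$. Then (R) always holds, and $h$ is admissible iff it is minimal under inclusion among the compatible hypotheses. Along each stream the set of compatible hypotheses is eventually constant. So a starred method exists, and every starred method converges to a minimal set in $\mathcal H$ containing all the kinds ever observed.

## 6 Conclusion

Lin's justification of enumerative induction rests on two features of the hypothesis that all ravens are black, namely (R) and (O). The same two features determine, in any problem, whether his ideal can be achieved and what it demands. The appendices show that stability can always be had by asking a finer question, and that it demands more of a prior than of a method.

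## A "Dense" + "Maximal" ⟺ Starred after Fine-Graining

A **fine-graining** of a problem partitions each $|h|$ into nonempty cells and takes the cells as the new hypotheses. Each state keeps its stream, and I identify it with the corresponding new state. There may be infinitely many cells.

**Theorem A.1 (Fine-Graining Theorem).** *For any problem, the following are equivalent:*

1. *Some fine-graining has a starred method.*
2. *The original problem has a method with an ample domain.*

*Moreover, every ample domain of a method is also the domain of a starred method for some fine-graining.*

**Corollary A.2.** *If "maximal" is achievable for a problem, then "maximal" + "stable" is achievable for some fine-graining. The same holds with "almost everywhere" added on both sides.*

So the open question in Lin's appendix D.5 has a negative answer, whether or not almost everywhere convergence is taken as a standing requirement. The theorem also gives a role to convergence on a dense set, whose interest Lin wonders about in his footnote 20.

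## B The Exact Scope of the Bayesian Version

A **prior** is a countably additive probability $\mathbb P$ on the σ-algebra generated by the sets $|h|$ and $|\sigma|$, positive on every data sequence. Its domain consists of the states $(h,e)$ with $\mathbb P(h\mid e|n)\to1$. "Almost everywhere" and "maximal" are defined as before, the latter by comparison with other priors.

Following Lin, $\mathbb P$ is **stable** if, in each state $(h,e)$, once the posterior of $h$ exceeds $1/2$ it is nondecreasing and tends to 1. A prior with all three properties is **starred**.

A prior exists only if $\mathcal E$ is countable. A starred prior gives each hypothesis a posterior above $1/2$ somewhere, so $\mathcal H$ must then be countable too.

A sequence **entails** $h$ if $h$ is the only hypothesis compatible with it, and it is then **settled**. It is **wide** if at least three hypotheses are compatible with it. It **tests** $h$ if it is compatible with $h$ and has a child that refutes $h$.

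**Definition B.1.** Hypothesis $h$ is **credible given** $\sigma$ if it is admissible given $\sigma$ and:

- **(T)** whenever $\sigma\sqsubseteq\tau\sqsubset e\in X_h$ and $\tau$ is unsettled, some $\tau'$ with $\tau\sqsubseteq\tau'\sqsubset e$ tests $h$.

A state $(h,e)$ is **credible** if $h$ is credible given some initial segment of $e$.

**Definition B.2.** Hypothesis $h$ is **doubtable given** $\sigma$ if there is a **witness** $\zeta\sqsupseteq\sigma$ such that:

- either $\zeta$ refutes $h$, or some $g\neq h$ is credible given $\zeta$;
- every $\tau$ with $\sigma\sqsubseteq\tau\sqsubset\zeta$ is wide.

**Theorem B.3 (Credibility Theorem).** *A problem with countable $\mathcal H$ and $\mathcal E$ has a starred prior iff:*

*(i) the set of credible states is ample; and*

*(ii) whenever an unsettled sequence has a child that entails $h$, it has a child given which $h$ is doubtable.*

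*A starred prior has $\mathbb P(h\mid\sigma)>1/2$ only if $h$ is credible given $\sigma$, and its domain is a covering set of credible states.*

In the hard raven problem every sequence without `-` tests `Yes`, so credibility coincides with admissibility. Condition (ii) holds because `No` is doubtable given any such sequence. Lin's Bayesian theorem B.7 follows.

## C Proofs

### C.1 Proof of the Admissibility Theorem

The idea is to keep each conjecture until it is refuted, and then to choose an admissible one by priority. Condition (O) lets the data dislodge any conjecture that stands in the way of $h$. The priorities ensure that only finitely many need dislodging.

**Lemma C.1.** *If $M$ is starred, $M(\sigma)=h$, and $\sigma\in T_h$, then $h$ is admissible given $\sigma$.*

*Proof.* If $e\in X$ extends $\sigma$ and never refutes $h$, then $M$ converges to $h$ along $e$ by tenacity. The domain is covering, so $e\in X_h$. This is (R).

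If $g\ne h$ and $\sigma\sqsubseteq\tau\in T_g$, lemma 3.3(c) gives an extension $\tau'\in T_g$ of $\tau$ with $M(\tau')=g$. By tenacity $\tau'$ refutes $h$. This is (O). □

*Proof of Theorem 5.1. Necessity.* Let $M$ be starred, and put $\alpha(\sigma)=\{M(\sigma)\}\cap\mathcal H$. The domain of $M$ is ample by lemma 3.3. It consists of admissible states on this agenda by lemma C.1.

*Sufficiency.* Suppose that the set $A$ of admissible states on $\alpha$ is ample. List each $\alpha(\sigma)$ as $h_{\sigma,0},h_{\sigma,1},\dots$. The **rank** of $h$ at $\sigma$ is the least $2^n3^i$ such that $h=h_{\sigma|n,i}$, if there is one. Ranks never increase under extension. Along any chain of sequences, at most $k$ hypotheses ever have rank at most $k$.

Fix any $h_0$ and $\sigma_0$ such that $h_0$ is admissible given $\sigma_0$. Let $M$ output ? on the proper initial segments of $\sigma_0$, and $h_0$ on $\sigma_0$. On every other $\sigma$:

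- if $M$ outputs on the parent of $\sigma$ a hypothesis compatible with $\sigma$, repeat it;
- otherwise make a **fresh choice**: output the hypothesis of least rank among the ranked ones admissible given $\sigma$, or ? if there is none.

Then $M$ is tenacious and, by persistence, outputs only admissible hypotheses.

Let $(h,e)\in A$. Take any $\sigma\sqsubset e$, longer than $\sigma_0$, given which $h$ is admissible and has a rank $k$. On extensions of $\sigma$ in $T_h$, the method never outputs ?, and every fresh choice has rank at most $k$. A hypothesis chosen at one fresh choice is refuted by the time of the next. Hence:

> (∗) Any chain of extensions of $\sigma$ in $T_h$ contains at most $k$ fresh choices.

So along $e$ the method converges to some hypothesis $g$, which is admissible and never refuted. By (R), $e\in X_g$. Since $A$ is covering, $M$ is maximal.

Now let $\rho\in T_h$. By density, choose $(h,e)\in A$ producing $\rho$, and take $\sigma\sqsupseteq\rho$ as above. If $M(\sigma)=g\ne h$, condition (O) for $g$ gives an extension in $T_h$ that refutes $g$, and a fresh choice occurs on the way. Repeat as long as the output differs from $h$. By (∗) the process stops, at a member of $T_h$ on which $M$ outputs $h$. By lemma 3.3, $M$ is starred.

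For countable $\mathcal H$, use the constant agenda $\alpha(\sigma)=\mathcal H$.

*Clauses 1 and 2.* Clause 1 follows from lemma C.1 and the free choice of $h_0$ and $\sigma_0$. With tenacity it yields the first half of clause 2. The second half follows because the domain of a starred method contains exactly one state per stream.

*Clause 3.* Necessity follows from lemmas 3.3 and C.1. Conversely, let $\mathcal H$ be finite and let $M$ have the three properties. Along $e\in X$, a single $g$ is output infinitely often while compatible. So $g$ is never refuted, $M$ converges to $g$, and $e\in X_g$ by (R). Thus $M$ is maximal.

Given $\sigma\in T_h$, take an extension $\tau\in T_h$ compatible with as few hypotheses as possible. Follow a stream in $X_h$ beyond $\tau$ until $M$ outputs a compatible $g$. If $g\ne h$, then (O) gives a further extension in $T_h$ that refutes $g$, contrary to the choice of $\tau$. So $g=h$, and $M$ is starred by lemma 3.3(c).

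This argument did not assume that a starred method exists. If $\mathcal H$ is finite and the admissible states are covering, the method constructed from the constant agenda has the three properties. This proves the criterion for finite $\mathcal H$. □

### C.2 Proofs for Fine-Graining

To get stability, we split each hypothesis according to the point at which the method last changes its output. The difficulty is that the states in which the method errs must be negligible *within their own cells*. So we attach to them enough states in which it succeeds.

*Proof of Theorem A.1.* For 1 ⇒ 2, replace each cell output by the starred method with the hypothesis that includes it. The new domain includes the old one, so it is ample.

For 2 ⇒ 1, let $M$ have an ample domain. A **turning point** is a sequence of length 1, or one on which $M$'s output differs from its output on the parent. Let $\kappa(\sigma)$ be the last turning point that $\sigma$ extends. Since the domain is covering, every $e\in X$ has a last turning point. Let $D_\kappa$ be the set of streams whose last turning point is $\kappa$.

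The nonempty sets
$$B_{h,\kappa}=\{(h,e)\in\mathcal S: e\in D_\kappa\}$$
partition $\mathcal S$. Call such a set a **hit** if $M(\kappa)=h$, and a **miss** otherwise. The domain of $M$ is the union of the hits, and $B_{M(\kappa),\kappa}$ is a hit whenever $D_\kappa\neq\varnothing$.

A **request** of the miss $B_{h,\kappa}$ is a pair $(h,\tau)$ such that $\tau\sqsupseteq\kappa$ and some state in the miss produces $\tau$. The request determines the miss, since $\kappa=\kappa(\tau)$.

Assign a hit to each request $(h,\tau)$ by recursion on the length of $\tau$. Choose a state $(h,e)$ in the miss that produces $\tau$. Choose $n$ at least as large as the length of $\tau$, and as the lengths of the turning points already used for the finitely many requests $(h,\tau')$ with $\tau'\sqsubset\tau$. By density, some state in some hit $B_{h,\lambda}$ produces $e|n$. Since $M(e|n)\ne h$, we have $e|n\sqsubset\lambda$. Assign this hit to the request.

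The assignment has two properties.

- *Distinct requests receive distinct hits.* This is clear if their hypotheses differ. Otherwise, incomparable sequences receive incomparable turning points, and comparable sequences receive turning points of different lengths.
- *Distinct requests of the same miss receive incomparable turning points.* Only the case $\tau'\sqsubset\tau$ needs checking. The turning point $\lambda'$ used for $\tau'$ properly extends $\kappa$, so it is not an initial segment of the stream $e\in D_\kappa$ chosen for $\tau$. Its length is at most $n$. So it is incomparable with $e|n$, and hence with $\lambda$.

Make one cell out of each miss together with the hits assigned to its requests. Make each unassigned hit a cell by itself. Let $M'(\sigma)$ be the cell that includes $B_{M(\sigma),\kappa(\sigma)}$ if $D_{\kappa(\sigma)}\ne\varnothing$, and ? otherwise.

The domain of $M'$ is the union of the hits, which is the domain of $M$. So $M'$ is maximal. The domain is dense in each cell, because every sufficiently long sequence produced by a state in a miss is also produced by a state in an assigned hit.

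For stability, suppose that a state in cell $C$ has stream $e$, and that $M'(e|n)=C$. Put $\lambda=\kappa(e|n)$, so that $C$ includes the hit with turning point $\lambda$. If $C$ includes a miss, the state is not in it, because $\lambda$ properly extends that miss's turning point. Nor is the state in another hit of $C$, by incomparability. So $e\in D_\lambda$, and $M'$ outputs $C$ from stage $n$ on. By lemma 3.3(c), $M'$ is starred. □

*Proof of Corollary A.2.* Hits and misses are defined for any maximal $M$. Take each as a separate cell and define $M'$ as above. It is maximal and stable. If $M$ also converges almost everywhere, its domain is ample and theorem A.1 applies. □

### C.3 Proof of the Credibility Theorem: Necessity

Three facts follow from the definitions. Credibility persists along $T_h$. A hypothesis is credible given any sequence that entails it. Finally, since settled sequences test nothing, (T) implies:

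> (∗∗) If $h$ is credible given an unsettled $\tau$, and a child of $\tau$ entails $h$, then $\tau$ tests $h$.

Let $\mathbb P$ be starred. First, its domain is covering. Otherwise, let $Z$ be the set of states with some uncovered stream $e$. Pick $s\in Z$ and normalize $\mathbb P(\,\cdot\smallsetminus Z)+\delta_s$, where $\delta_s$ is the point mass at $s$. This is a prior with the same posteriors off $e$. It converges to the truth in $s$, since $\mathbb P(|\sigma|\smallsetminus Z)\to0$ as $\sigma$ runs along $e$. This contradicts maximality.

Let $M$ output the hypothesis with posterior above $1/2$, or ? if there is none. By the stability of $\mathbb P$, $M$ is stable and has the same domain as $\mathbb P$. So $M$ is starred. By lemma 3.3(c), every compatible hypothesis has positive posterior.

Suppose that $\mathbb P(h\mid\sigma)>1/2$. Then $h$ is admissible given $\sigma$ by lemma C.1. Let $\tau\in T_h$ extend $\sigma$ without testing $h$. All its children are in $T_h$, so by stability none lowers the posterior of $h$. By averaging, none raises it. If (T) failed, the posterior of $h$ would therefore be constant along some $e\in X_h$ from an unsettled sequence onward. That constant would be below 1, contrary to stability.

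So $h$ is credible given $\sigma$. This proves (i) and the last sentence of the theorem.

For (ii), let an unsettled $\sigma$ have a child that entails $h$. If $\mathbb P(h\mid\sigma)>1/2$, then by (∗∗) some child refutes $h$, and $h$ is doubtable given that child.

Otherwise, averaging gives a child $\tau$ with $\mathbb P(h\mid\tau)<1/2$. Along some $e\in X$ extending $\tau$, the posterior of $h$ stays below $1/2$ from $\tau$ on. For if not, $|\tau|$ would be a countable disjoint union of sets $|\tau'|$ with $\mathbb P(h\mid\tau')\ge1/2$.

Since the domain is covering, the posterior of some rival tends to 1 along $e$. Let $\zeta$ be the first segment of $e$, from $\tau$ on, that refutes $h$ or gives a rival a posterior above $1/2$. At each earlier segment from $\tau$ on, $h$ has posterior strictly between 0 and $1/2$ and no posterior exceeds $1/2$. Such a segment is wide. So $\zeta$ witnesses that $h$ is doubtable given $\tau$. □

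### C.4 Proof of the Credibility Theorem: Sufficiency

Assume (i) and (ii), and fix an enumeration of $\mathcal H$. The prior is built in rounds. Each round puts some probability on states and passes the rest to longer data sequences.

A **plan at** $\sigma$ is a probability distribution with positive weights on countably many **items**. An item is either a state that produces $\sigma$, or a proper extension of $\sigma$, called an **exit**. A state counts as lying above the sequences it produces. No other item may lie above an exit. The plan **governs** the extensions of $\sigma$ that extend no exit, and each of these must have an item above it.

For a hypothesis $x$, let $\beta_x(\xi)$ be 0 if $\xi$ refutes $x$, 1 if $\xi$ entails $x$, and $1/2$ otherwise. Give an exit $\xi$ the $x$-value $\beta_x(\xi)$. Give a state the $x$-value 1 if it makes $x$ true, and 0 otherwise. The **share** of $x$ at a governed $\tau$ is the weighted average of the $x$-values of the items above $\tau$.

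Shares will be upper bounds on posteriors. Refuted hypotheses have share 0, and at a sequence that is not wide the shares sum to 1.

In every plan constructed below, each governed $\tau$ will be of one of two kinds.

- It is **waiting**. Then all shares at $\tau$ are at most $1/2$. Each stream in $X$ will have only finitely many segments waiting in the plan.
- It is **committed** to some $g$ that is credible given $\tau$. Then the exits above $\tau$ are exactly its minimal extensions that refute $g$, and all its extensions in $T_g$ are committed to $g$. Along each stream in $X_g$, from $\tau$ on, the share of $g$ is at least $1/2$, is nondecreasing, and tends to 1.

**Step 1: Blocks.** Let $h$ be credible given $\rho$, and let $1/2\le s<1$. Choose a probability $\mu$ with positive masses on a countable dense subset of $|h|\cap|\rho|$.

For $\rho\sqsubseteq\tau\in T_h$, let $t(\tau)$ count the $\tau'$ that test $h$ with $\rho\sqsubseteq\tau'\sqsubset\tau$. Put

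$$r(\tau)=\begin{cases}0&\text{if $\tau$ is settled,}\\[2pt] \frac{1-s}{s}\,2^{-t(\tau)}&\text{otherwise,}\end{cases}\qquad d(\tau)=r(\tau)\mu(\tau)-\sum_{\tau'}r(\tau')\mu(\tau'),$$

where the sum is over the children of $\tau$ in $T_h$.

If $\tau$ does not test $h$, its children all have the same $r$ as $\tau$, by (∗∗), so $d(\tau)=0$. If $\tau$ tests $h$, then $d(\tau)>0$. In that case make the children that refute $h$ into exits, and divide the weight $d(\tau)$ among them in positive parts. Add the states with weights $\mu$, and normalize. This plan is the **block** for $h$ at $\rho$ with parameter $s$.

By (T), $r$ tends monotonically to 0 along each stream in $X_h$ that extends $\rho$. By telescoping and dominated convergence, the exits above $\tau$ have total weight $r(\tau)\mu(\tau)$ before normalization. So the share of $h$ at $\tau$ is $1/(1+r(\tau))$, and every governed sequence is committed to $h$.

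If a governed $\tau$ is wide, *the supremum of the rivals' shares at $\tau$ is below $1/2$*. Indeed, take two rivals compatible with $\tau$. By (O), each is compatible with some exit above $\tau$; fix such exits. For any rival $x$, at least one of them has $x$-value at most $1/2$. Since all exits together carry at most half the weight above $\tau$, the claim follows.

**Step 2: Plans at ready sequences.** Call $\rho$ **ready** if some hypothesis is credible given it. If $\rho$ is ready and not wide, its *available* plans are the blocks for its credible hypotheses, with any parameter.

If $\rho$ is ready and wide, it has one available plan. Start with the block for the first credible hypothesis $h$, with $s=1/2$. If $h$ is not doubtable given $\rho$, keep this block.

Otherwise take a witness $\zeta$. We may assume that $\zeta$ either refutes $h$, or is compatible with just $h$ and one credible rival $g$. For suppose that $\zeta$ is wide and compatible with $h$, so that some rival $g$ is credible given it. By (O), we can extend $\zeta$ within $T_g$ until it first refutes $h$ or ceases to be wide, and the result is still a witness. In particular, we may assume $\zeta\ne\rho$. Modify the block as follows.

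- Suppose that some sequence from $\rho$ up to, but excluding, $\zeta$ tests $h$. Let $\pi$ be the first. Add weight $\varepsilon$ to a child of $\pi$ that refutes $h$, and renormalize.
- Otherwise $\zeta$ is compatible with $h$, so with just $h$ and $g$. Let $\pi$ be its parent. Replace the items above $\zeta$ by a block for $g$ at $\zeta$ with parameter $1/2+\varepsilon$, keeping their total weight.

The finitely many sequences from $\rho$ to $\pi$ are wide, and $h$ had share exactly $1/2$ at each. The modification lowers that share. For small $\varepsilon>0$, step 1 shows that all other shares there stay below $1/2$. Declare these sequences waiting. Every other governed sequence is committed to $h$ or, above $\zeta$ in the second case, to $g$. Take $\varepsilon$ small enough that the states retain weight at least $1/3$.

Let $V(\rho)$ be the set of share vectors at $\rho$ of the available plans.

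- If $\rho$ is settled, $V(\rho)$ consists of one unit vector.
- If exactly two hypotheses are compatible with $\rho$, $V(\rho)$ is an interval of probability vectors on them, containing $(1/2,1/2)$.
- If $\rho$ is wide, $V(\rho)$ consists of one vector. Its entries are at most $1/2$, and at most one equals $1/2$.

In each case the construction ensures:

> (V) If $x$ is doubtable given $\rho$, then $v_x<1/2$ for some $v\in V(\rho)$.

As *the* plan at a ready $\rho$, choose an available one, with all shares at $\rho$ at most $1/2$ if $\rho$ is unsettled.

**Step 3: Plans at other sequences.** Suppose that $\sigma$ is not ready. Call its minimal ready extensions **leaves**. Let $W$ be the set of its extensions that extend no leaf; these are unsettled. By (i), every stream in $X$ extending $\sigma$ passes through a leaf. So any hypothesis compatible with $\pi\in W$ is compatible with a leaf above $\pi$.

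A **mixture** gives each leaf $\rho$ a weight $m_\rho\ge0$ and a vector $v^\rho\in V(\rho)$, with $0<\sum m_\rho<\infty$. It is **even** if

$$\sum_{\rho\sqsupseteq\tau}m_\rho\,(v^\rho_x-\tfrac12)\le0\qquad\text{for all }\tau\in W\text{ and }x\in\mathcal H.$$

It is **$x$-light** if the inequality is strict for $x$ at $\tau=\sigma$. It lies above $\pi$ if all its leaves of positive weight do. We want an even mixture with all weights positive. The basic tool is this:

> (†) Let $\rho$ be a leaf with parent $\pi$, and let $v\in V(\rho)$ have $v_y>1/2$. If a $y$-light even mixture lies above $\pi$, then so does an even mixture that gives $\rho$ positive weight and is light for every hypothesis.

To see this, add a small weight at $\rho$ with vector $v$, averaging with any vector already there. Only the sums at initial segments of $\pi$ change, and each equals the total sum. The sum for $y$ stays negative. All other entries of $v$ are below $1/2$, so the other sums become negative.

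Two kinds of leaves $\rho$ have a **basic** even mixture, which lies above the parent of $\rho$ and gives $\rho$ positive weight.

- If $\rho$ is unsettled, use $\rho$ alone, with a vector whose entries are at most $1/2$.
- Suppose that $\rho$ entails $x$ and its parent is compatible with just $x$ and $y$. By (ii), $x$ is doubtable given a sibling. That sibling is not wide, so $y$ is credible given it. It is therefore a leaf, and has a vector with $v_y>1/2$. Weight the two leaves so that their average is $(1/2,1/2)$.

A basic mixture for $\rho$ fails to be light for at most two hypotheses. If it fails for two, no other hypothesis is compatible with $\rho$. Call the remaining leaves **loose**. They are the settled leaves with wide parents.

*Claim 1. Above each $\pi\in W$ lies an even mixture that is light for all but at most two hypotheses.*

If some leaf above $\pi$ is not loose, use its basic mixture. Otherwise, choose leaves $\rho_0,\rho_1,\dots$ above $\pi$, each above the parent of its predecessor, so that any three consecutive ones entail three different hypotheses. This is possible because the parents are wide. Give $\rho_n$ weight $(2/3)^n$, adding weights if a leaf recurs.

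The indices of the chosen leaves above any $\tau\in W$ form a tail of the natural numbers or the empty set. Split a tail into consecutive triples. In each triple, any one hypothesis has at most the fraction $1/(1+\frac23+\frac49)=\frac9{19}$ of the weight. So the mixture is even and light for every hypothesis.

*Claim 2. If $x$ is doubtable given $\pi\in W$, an $x$-light even mixture lies above $\pi$.*

Suppose not, and let $\zeta$ be a witness. If $\zeta\in W$, then $\zeta$ refutes $x$, so the mixture above $\zeta$ from claim 1 is $x$-light, a contradiction. Hence $\zeta$ extends a leaf $\rho$ above $\pi$. The parent $\pi_1$ of $\rho$ is wide, and $x$ is doubtable given $\rho$.

By (V), take $v\in V(\rho)$ with $v_x<1/2$. The mixture consisting of $\rho$ with $v$ is $x$-light, so it cannot be even. Thus $v_y>1/2$ for some $y\ne x$. By (†), no even mixture above $\pi_1$ is $y$-light.

Take a third hypothesis $z$ compatible with $\pi_1$, and a leaf $\rho'$ above $\pi_1$ compatible with $z$. A basic mixture for $\rho'$ would be neither $x$-light nor $y$-light, so $\rho'$ would refute $z$. Hence $\rho'$ is loose and entails $z$. By (†), no even mixture above its parent is $z$-light. So every even mixture above that parent fails to be light for all of $x$, $y$, and $z$. This contradicts claim 1 and proves claim 2.

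Now let a loose leaf entail $x$. By (ii), $x$ is doubtable given a sibling, and hence given the wide parent. By claim 2 and (†), the leaf has positive weight in some even mixture.

So every leaf has positive weight in some even mixture. Scale these countably many mixtures to have summable total weights, and add them, averaging the vectors at each leaf. The averages remain in $V(\rho)$, which is a point or an interval. The result is an even mixture with all weights positive.

Combine available plans at the leaves according to this mixture, and normalize. This is the plan at $\sigma$. The members of $W$ are waiting, and by (i) no stream in $X$ stays in $W$.

**Step 4: The prior.** Every $\sigma$ now has a plan in which the states have weight at least $1/3$, and the share of each $x$ at $\sigma$ is at most $\beta_x(\sigma)$.

Draw an item from the plan at $\sigma$. If it is an exit, draw from the plan at that exit, and so on. With probability 1 a state is drawn; let $Q_\sigma$ be its distribution. By induction on $n$, simultaneously for all $\sigma$, the probability of reaching a state in $|x|$ within $n$ draws is at most $\beta_x(\sigma)$. Hence $Q_\sigma(x)\le\beta_x(\sigma)$.

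Let $\mathbb P$ be an average, with positive weights, of the $Q_\sigma$ for $\sigma$ of length 1. Call a sequence a **start** if it has length 1 or is an exit of the plan at a start. Each $\tau$ is governed by the plan at the last start $\sigma\sqsubseteq\tau$, so $\mathbb P(\tau)>0$. Since no other item lies above an exit, $\mathbb P(\cdot\mid\sigma)=Q_\sigma$.

Thus $\mathbb P(x\mid\tau)$ is at most the share of $x$ at $\tau$, with equality if $\tau$ is committed to $x$. In particular, $\mathbb P(x\mid\tau)>1/2$ only if $\tau$ is committed to $x$. So $\mathbb P$ is stable.

Suppose that $h$, the $k$-th hypothesis, is credible given $\sigma$. Any start $\xi\in T_h$ above $\sigma$ is ready. By step 2, each exit of its plan either is settled or refutes one of the first $k$ hypotheses that $\xi$ did not refute. Plans at settled sequences have no exits. So any chain in $T_h$ above $\sigma$ contains at most $k+2$ starts.

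It follows that each $e\in X_h$ extending $\sigma$ has a last start. So all its long segments are committed to a single $g$, which is never refuted. By (R), $e\in X_g$, and $\mathbb P$ converges to the truth in $(g,e)$. By (i), the domain is covering, and therefore maximal.

Finally, let $\rho\in T_h$. By (i), extend it to a $\sigma$ given which $h$ is credible. Follow a stream in $X_h$ to a committed sequence. If that sequence is committed to $g\ne h$, use (O) to extend it within $T_h$ until $g$ is refuted. This passes a new start. Repeat. By the bound on starts, we reach some $\tau\sqsupseteq\rho$ committed to $h$. The domain includes the nonempty open set $|h|\cap|\tau|$. So $\mathbb P$ converges almost everywhere. □

## D Examples and Discussions

### D.1 Starred Methods without Starred Priors

**Example D.1.** The **color-first raven problem** is the hard raven problem with each object reported in two data: first whether it is black, and then whether it is a raven. The reasoning of example 5.2 applies, so there is a starred method.

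But only a sequence ending in "nonblack" can test `Yes`. Every sequence compatible with `Yes` extends to a stream in $X_{\mathtt{Yes}}$ that eventually reports only black ravens. That stream is never settled and contains only finitely many tests. So `Yes` is never credible, and there is no starred prior.

Bayesian stability, as Lin defines it, is thus sensitive to how the same information is divided into data.

**Example D.2.** Condition (ii) of theorem B.3 is not redundant. Let the streams be $0^n1^\infty$ for $n\ge0$, and ask whether $n$ is even. Every stream is eventually settled, so every state is credible.

For $n\geq1$, the sequence $0^n$ has two children. One is $0^n1$, which entails a hypothesis $h$ and so does not make $h$ doubtable. The other is $0^{n+1}$, which is compatible with both hypotheses. It has a child entailing the rival of $h$ but does not test that rival. By (∗∗), the rival is not credible given it. So (ii) fails.

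### D.2 The Hard Polynomial Degree Problem

Condition (R) is easily overlooked. In Lin's example D.7 the hypotheses are polynomial degrees and the data are open rational rectangles. A stream belongs to $X_d$ iff some polynomial of degree $d$ passes through all its rectangles. His proposition D.8 asserts, with a proof sketch, that a starred method exists. For the problem so defined, none does.

Let $\sigma$ be compatible with degree 0. Choose a rational $c\neq0$ such that $y=c$ passes through all its rectangles. Append the rectangles $(-1,1)\times(c,c+1/n)$ for $n=1,2,\dots$.

For small $\varepsilon>0$, the line $y=c+\varepsilon x$ fits the whole stream, so the stream is in $X$. Every initial segment is fitted by a constant slightly above $c$, but no constant fits the whole stream. So (R) fails, degree 0 is never admissible, and theorem 5.1 rules out a starred method.

### D.3 Why Density and Agendas Are Needed

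For $n\geq0$, let $X_n$ contain the binary streams with exactly $n$ ones. Add a hypothesis $*$ with $X_*=\bigcup_nX_n$. Each state $(n,e)$ is admissible, so the admissible states are covering. But $*$ always violates (O). So density cannot be dropped from theorem 5.1 when $\mathcal H$ is infinite.

Next, let each infinite binary stream be its own hypothesis. Every state is admissible, but a method outputs only countably many hypotheses. So agendas cannot be dropped when $\mathcal H$ is uncountable.

### D.4 What Fine-Graining Can and Cannot Do

Let two hypotheses have exactly the same streams, namely the binary streams with finitely many ones. No method converges almost everywhere, since any two dense open sets of these streams intersect. Yet the method that chooses between the hypotheses by the parity of the number of observed ones has an ample domain. So some fine-graining has a starred method.

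By contrast, in Lin's *very hard raven problem* two hypotheses each have exactly the `+`/`0` streams. For a maximal method, this compact space is covered by the countably many closed sets $D_\kappa$ of appendix C.2. By the Baire category theorem, one of them includes a nonempty open subset of the space. The method has a constant limit there, so its domain is not dense in both hypotheses. By theorem A.1, no fine-graining of that problem has a starred method.
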